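# The Price of Smooth Affine Scaling: Sharp Complexity of Scaled Cauchy Steps for Bound Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Cao, and Yang base a derivative-free trust region algorithm on a Cauchy step along $-\mathbf D^2g$, with a diagonal matrix $\mathbf D$ chosen for its smoothness. We determine the cost of this smoothness for scalings that act coordinatewise and leave free variables unscaled. For every such scaling of Hölder smoothness $s>0$ and every dimension $n\ge4$, exact Cauchy steps can need $\Omega(n^s\varepsilon^{-2-2s})$ iterations to reduce the projected gradient to $\varepsilon$, even with exact second-order models. An explicit scaling attains this order with fully linear models, nonmonotone acceptance, a Euclidean trust region, and no filter. Thus the best order for Lipschitz scalings is $n\varepsilon^{-4}$, and no $C^\infty$ scaling has a polynomial bound. For convex problems in fixed dimension, with $s\ge1$, exact gradients, and monotone acceptance, the best order is $\varepsilon^{-1-s}$ up to logarithms.

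## 1. Introduction

Affine scaling handles bounds by slowing down the variables that approach them. We study it for the problem

$$\min f(x)\quad\text{subject to } x\in\Omega=\Omega_1\times\dots\times\Omega_n, \tag{1}$$

where each variable is either *free*, $\Omega_i=\mathbb R$, or *bounded*, with its range normalized to $\Omega_i=[0,1]$. Criticality is measured by the projected gradient

$$\chi(x,g)=\|x-P_\Omega(x-g)\|.$$

Gao, Cao, and Yang [1] seek a scaling that is Lipschitz continuous and whose Cauchy step gives the usual model decrease in terms of $\chi$. We show that these two aims conflict, and we find the exact trade-off between them.

### 1.1. Derivative-Free Trust Region Models

Following Conn, Scheinberg, and Vicente [2], one approximates $f(x+p)-f(x)$ by $q(p)=g^Tp+\frac12p^THp$. We need only the following properties.

**Definition 1.** Given positive constants $\kappa_{eg},\kappa_{ef},\kappa_H$, the model is *fully linear* with radius $\Delta$ if $\|H\|\le\kappa_H$ and

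$$\|g-\nabla f(x)\|\le\kappa_{eg}\Delta,\qquad |f(x+p)-f(x)-q(p)|\le\kappa_{ef}\Delta^2\quad(\|p\|\le\Delta).$$

If $\|\nabla^2f\|\le L$, the second-order Taylor model is fully linear with constants depending only on $L$. Derivative-free trust region methods reach first-order accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, both without constraints [3] and over convex sets [4, 5]. Those analyses do not use affine scaling.

### 1.2. Affine-Scaled Cauchy Steps

**Definition 2.** A *scaling function* is a map $D:[0,1]\times\mathbb R\to[0,\infty)$. It defines a diagonal matrix $\mathbf D$ with entry $D(x_i,g_i)$ for a bounded variable and $1$ for a free variable. The *Cauchy step* $p^c$ minimizes $q(p)$ subject to

$$p=-t\,\mathbf D^2g,\qquad t\ge0,\qquad x+p\in\Omega,\qquad\|p\|\le\Delta. \tag{2}$$

Let $s>0$ and $j=\lceil s\rceil-1$. We say that $D$ has *smoothness $s$* if it is $C^j$ and its derivatives of order $j$ are Hölder continuous with exponent $s-j$ on bounded sets. In particular, smoothness $1$ means locally Lipschitz.

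Let $v(x,g)=x$ for $g\ge0$ and $v(x,g)=1-x$ for $g<0$. A bounded variable contributes a component of size $\min\{v,|g|\}$ to the projected gradient. The scaling of Coleman and Li [6] is $D=v^{1/2}$, and that of Dennis and Vicente [7] is $D=v$; see also Ulbrich [8]. Both are discontinuous at $g=0$. Kanzow and Klug [9, 10] introduced the Lipschitz function

$$D_{KK}(x,g)=\min\{x+\gamma g^-,\ 1-x+\gamma g^+\},\qquad\gamma>0. \tag{3}$$

The scaling in [1, (8)] is (3) with $g^\pm$ replaced by $\max\{\kappa_D,\pm g\}$, where $\kappa_D>0$.

### 1.3. Complexity of Scaled Methods

Degenerate variables are known to slow the local convergence of affine-scaling Newton methods [11], and sublinear rates have been proved for first-order affine scaling on quadratic problems [12]. Chen, Li, and So [13] show that mirror descent, whose scaling ignores the gradient, can stay near noncritical boundary points for arbitrarily long.

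The closest global upper bounds are those of Bian, Chen, and Ye [14] and Haeser, Liu, and Ye [15]. They prove $O(\varepsilon^{-2})$ bounds for first-order interior methods in measures built on $x_i\partial_if$. A variable with $x_i=\partial_if=\varepsilon$ contributes only $\varepsilon^2$ to such a measure, so passing to $\chi$ squares these bounds. We know of no earlier example showing that a loss of this kind really occurs. The lower bounds of Cartis, Gould, and Toint for steepest descent [16, 17] have exponent $2$.

Our results are as follows.

- (i) Among scalings of smoothness $s$, the best worst-case iteration count guaranteed by Cauchy decrease has order exactly $n^s\varepsilon^{-2-2s}$ for $n\ge4$. The lower bound holds for exact Cauchy steps and Taylor models, with or without a filter. The upper bound is for the algorithm without a filter.
- (ii) In the same algorithm, the Coleman–Li scaling has order $\sqrt n\,\varepsilon^{-3}$, and both $v$ and $D_{KK}$ have order $n\varepsilon^{-4}$. The Cauchy step of [1] can vanish at a noncritical point.
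- (iii) For convex problems in fixed dimension, with $s\ge1$, exact gradients, and monotone acceptance, the best order is $\varepsilon^{-1-s}$ up to logarithms.

The lower bounds concern what Cauchy decrease guarantees. They do not apply to a method that always solves the full box constrained subproblem, since that solution does not involve $\mathbf D$.

Section 2 gives the algorithm, Section 3 proves the main theorem, and Section 4 treats the classical scalings and convex problems.

*Notation.* Norms are Euclidean and $g^\pm=\max\{\pm g,0\}$. The arguments of $D$ and $v$ are scalars.

## 2. The Trust Region Algorithm with Scaled Cauchy Decrease

We begin with a necessary condition on the scaling.

**Lemma 3.** *Suppose that $D(0,g_0)>0$ for some $g_0\in(0,1]$. Let $f(x,z)=g_0x+z^2/2$ on $[0,1]\times\mathbb R$. At the point $(0,1)$, with the exact gradient, $\chi=1$ and $p^c=0$ for every $H$ and $\Delta$.*

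*Proof.* The projected gradient is $(0,1)$. The first component of $-\mathbf D^2g$ is negative, so only $t=0$ is feasible in (2). ∎

The scaling of [1] satisfies $D\ge\gamma\kappa_D$. Hence it satisfies hypothesis (10) of [1], namely $\|\mathbf Dg\|\ge\kappa_2\chi$, and it also falls under Lemma 3. The positive decrease asserted in [1, Lemma 3] therefore fails for that scaling. The following conditions do give a decrease.

**Definition 4.** A scaling function is *efficient of order $s\ge0$* if for every $G'>0$ there is $K\ge1$ such that, for $x\in[0,1]$ and $|g|\le G'$,

$$D\le K,\qquad D^2|g|\le Kv,\qquad D|g|\ge K^{-1}\min\{v,|g|\}^{1+s}. \tag{4}$$

Define $D_s(x,g)=E_s(x,g)\,E_s(1-x,-g)$, where $E_s(0,0)=0$ and

$$E_s(x,g)=\begin{cases}(x+g^-)(x+|g|)^{s-1},&0\le s<1,\\ x+(g^-)^s,&s\ge1.\end{cases}$$

The discontinuous factor $E_0$ has the form used by Hager, Mair, and Zhang [18].

**Lemma 5.** *The function $D_s$ is efficient of order $s$. If $s>0$, it has smoothness $s$.*

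*Proof.* Smoothness is clear for $s\ge1$. For $0<s<1$, the function $E_s$ is positively homogeneous of degree $s$ and locally Lipschitz away from the origin. Take points $a,b$ with $\|a\|\ge\|b\|$. If $\|a-b\|\ge\|a\|/2$, then $|E_s(a)-E_s(b)|\le C\|a\|^s$. Otherwise the difference is at most $C\|a\|^{s-1}\|a-b\|$. Both bounds are $O(\|a-b\|^s)$.

Boundedness of $D_s$ for $|g|\le G'$ is clear. For the rest of (4), symmetry allows us to assume $g>0$. Put $\mu=\min\{x,g\}$. The second factor of $D_s$ is bounded, is at least $g^s$, and is at least $1/2$ when $x\le1/2$.

For $s\ge1$ the first factor is $x$. For $s<1$ it satisfies

$$E_s^2g\le x(x+g)^{2s},\qquad E_sg\ge\tfrac12\mu(x+g)^s.$$

In both cases $D_s^2g\le Cx$. Considering $x\le1/2$ and $x>1/2$ separately gives $D_sg\ge\mu^{1+s}/4$. ∎

**Lemma 6.** *Let $D$ be efficient of order $s$, let $\|H\|\le\kappa_H$, and let $|g_i|\le G'$ for the bounded variables. Put $S=\|\mathbf Dg\|$. Then*

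$$-q(p^c)\ge cS\min\{S,\Delta\},\qquad S\ge K^{-1}n^{-s/2}\min\{\chi(x,g),1\}^{1+s},$$

*where $c>0$ depends only on $K$ and $\kappa_H$.*

*Proof.* For the first bound we may assume $S>0$. We have $\|\mathbf D^2g\|\le KS$. By (4), the value

$$t=\min\{1/K,\ 1/(\kappa_HK^2),\ \Delta/(KS)\}$$

is feasible in (2), and it gives $q\le-tS^2/2$.

Let $\mu_i$ be the size of the $i$th component of the projected gradient, truncated at $1$. Then $\sum\mu_i^2\ge\min\{\chi,1\}^2$. By (4) and Hölder's inequality,

$$K^2S^2\ge\sum\mu_i^{2+2s}\ge n^{-s}\Big(\sum\mu_i^2\Big)^{1+s}.\qquad∎$$

**Algorithm 7** (nonmonotone trust region method with scaled Cauchy decrease).

*Initialization.* Choose $x_0\in\Omega$, a memory $l\ge1$, and constants $0<\bar\Delta_0\le\Delta_{\max}$, $0<\alpha\le1$, $0<\eta<1$, $0<\zeta<1<\varsigma$, and $0<\iota_1\le\iota_2$.

*Step 1.* Choose $\Delta_k$ and a model $q_k$ at $x_k$, fully linear with radius $\Delta_k$, such that $\chi_k=\chi(x_k,g_k)$ satisfies

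$$\min\{\bar\Delta_k,\iota_1\chi_k\}\le\Delta_k\le\min\{\bar\Delta_k,\iota_2\chi_k\}. \tag{5}$$

*Step 2.* Choose $p_k$ with $x_k+p_k\in\Omega$, $\|p_k\|\le\Delta_k$, and $q_k(p_k)\le\alpha q_k(p_k^c)$. Put $\mathrm{Pred}_k=-q_k(p_k)$.

*Step 3.* Choose $R_k$ between $f(x_k)$ and the largest value of $f$ at the last $l$ accepted points, counting $x_0$ as accepted. The iteration is *successful* if

$$R_k-f(x_k+p_k)\ge\eta\,\mathrm{Pred}_k>0.$$

*Step 4.* After a success, set $x_{k+1}=x_k+p_k$ and choose $\bar\Delta_{k+1}\in[\Delta_k,\min\{\varsigma\Delta_k,\Delta_{\max}\}]$. Otherwise set $x_{k+1}=x_k$ and $\bar\Delta_{k+1}=\zeta\Delta_k$. Increase $k$ and return to Step 1.

Let $N(\varepsilon)$ be the first $k$ with $\chi(x_k,\nabla f(x_k))\le\varepsilon$, or $\infty$ if there is none. A run is *exact* if every $q_k$ is the second-order Taylor model and every $p_k$ equals $p_k^c$.

*Remark 8.* Algorithm 7 is the framework of [1, Algorithm 4] with fully linear models, no filter, and a Euclidean trust region. Condition (5) records the outcome of its criticality step. In our lower bound examples, either the Cauchy step is zero, or every step lies strictly inside the trust region and passes the monotone ratio test. These runs are unchanged if the filter and the $\ell_\infty$ trust region of [1] are restored.

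## 3. Sharp Complexity for First-Order Critical Points

*Assumptions*

- (A1) The function $f\in C^2(\mathbb R^n)$ has a Lipschitz Hessian, $\|\nabla^2f\|\le L$, and $|\partial_if|\le G$ on $\Omega$ for every bounded variable.
- (A2) The set $\{x\in\Omega:f(x)\le f(x_0)\}$ is bounded, and $f(x_0)-\inf_\Omega f\le F$.

**Theorem 9.** *Fix $s>0$ and the constants of Definition 1 and Algorithm 7.*

*(i) For every scaling function of smoothness $s$ there are $c,\varepsilon_0>0$ with the following property. For all $n\ge4$ and $0<\varepsilon\le\varepsilon_0$, there is a problem satisfying (A1)–(A2) with $(L,G,F)=(2,1,4)$ on which every exact run has*

$$N(\varepsilon)\ge c\,n^s\varepsilon^{-2-2s}.$$

*If $s\ge1$, the Hessian can also be taken to be $2$-Lipschitz.*

*(ii) With the scaling $D_s$, every run on every problem satisfying (A1)–(A2) has*

$$N(\varepsilon)\le C\,n^s\varepsilon^{-2-2s}\qquad(0<\varepsilon\le1),$$

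*where $C$ depends on the problem only through $G$ and $F$.*

The proof occupies Lemmas 10–14. The upper bound follows the usual counting arguments [3, 19].

**Lemma 10.** *The bound of Theorem 9(ii) holds for every scaling that is efficient of order $s\ge0$.*

*Proof.* Let $k<N(\varepsilon)$. Nonexpansiveness of the projection and (5) give $\varepsilon<(1+\kappa_{eg}\iota_2)\chi_k$. Lemma 6, with $G'=G+\kappa_{eg}\Delta_{\max}$, yields

$$S_k\ge\sigma:=K^{-1}n^{-s/2}\Big(\frac{\varepsilon}{1+\kappa_{eg}\iota_2}\Big)^{1+s},\qquad \mathrm{Pred}_k\ge c_1S_k\min\{S_k,\Delta_k\}. \tag{6}$$

The actual decrease is at least $\mathrm{Pred}_k-\kappa_{ef}\Delta_k^2$. Hence the iteration succeeds if $\Delta_k\le c_2\sigma$, where $c_2=\min\{1,(1-\eta)c_1/\kappa_{ef}\}$. Since $\sigma\le\min\{1,\chi_k\}$, induction gives

$$\Delta_k\ge c_3\sigma,\qquad c_3=\min\{\bar\Delta_0,\iota_1,\zeta c_2\}. \tag{7}$$

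Thus $\mathrm{Pred}_k\ge c_1c_3\sigma^2$. The maximum of $f$ over the last $l$ accepted points never increases, and it falls by at least $\eta c_1c_3\sigma^2$ in every $l$ successes. So there are $O(\sigma^{-2})$ successes.

If $a$ successes and $b$ failures precede iteration $k$, then $c_3\sigma\le\Delta_k\le\bar\Delta_0\varsigma^a\zeta^b$. Therefore

$$b=O(1+a+\log(1/\sigma)), \tag{8}$$

and $N(\varepsilon)=O(\sigma^{-2})$. ∎

For the lower bound, two groups of variables will move slowly back and forth near a bound, taking turns to keep $\chi$ large. Meanwhile one free variable descends a very gentle slope, and a second one zigzags and keeps the steps short. We first locate a region in which the slow motion can be repeated indefinitely.

**Definition 11.** A *$\delta$-trap* consists of an interval $I=[\bar x-a,\bar x+a]\subset(0,1)$ and two *forces* $h_-<0<h_+$ with the following property. Call a force $h$ *visible* if $\min\{v(x,h),|h|\}\ge\delta$ on $I$. Either both forces are visible, or one force $h$ is visible and the other force $h'$ satisfies

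$$\inf_{x\in I}D(x,h')^2|h'|\ \ge\ 10\sup\{D(x,g)^2|g|:\ x\in I,\ g\text{ between }0\text{ and }h\}. \tag{9}$$

We say that $D$ has *traps of order $s$* if there is $K\ge1$ such that, for all small $\delta>0$, some $\delta$-trap satisfies

$$|h_\pm|\le K\delta,\qquad K^{-1}\delta^{\max\{1,s\}}\le a\le K\delta,\qquad D^2|g|\le V:=K\delta^{2s+1} \tag{10}$$

on $I\times[h_-,h_+]$. The traps are *regular* if $s\ge1$ and, on this rectangle, $Q=D^2g^2$ satisfies

$$|Q(x,g)-Q(x',g')|\le K\delta^{2s+2}\big(|x-x'|/a+|g-g'|/\delta\big). \tag{11}$$

**Lemma 12.** *Suppose that $D$ has smoothness $s$ and $D(0,g)=0$ for $0<g\le1$. Then $D$ has traps of order $s$. They can be chosen regular if $s\ge1$.*

*Proof.* By continuity, $D(0,0)=0$. If $s\le1$, take $I=[\delta,3\delta]$ and $h_\pm=\pm\delta$. Both forces are visible, and $D=O(\delta^s)$ on the rectangle. For $s=1$, the Lipschitz constant of $Q$ there is $O(\delta^3)$, which gives (11).

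Now let $s>1$, and let $W$ be the Taylor polynomial of $D$ at $(0,0)$ of degree $j=\lceil s\rceil-1$. The hypothesis forces $W(0,\cdot)\equiv0$. Hence there is $C_0>0$ such that, for $\tau\le1$,

$$|W|\le C_0x,\qquad|D-W|\le C_0\tau^s,\qquad\|\nabla(D-W)\|\le C_0\tau^{s-1} \tag{12}$$

on $[0,\tau]\times[-\tau,\tau]$.

All norms on polynomials of degree at most $j$ are equivalent. So there is $\kappa\in(0,1/4)$ such that any such polynomial $P$ with $\max_{[0,1]\times[-1,1]}|P|=1$ has two properties:

- $\|\nabla P\|\le1/\kappa$ on $[0,1]\times[-1,1]$;
- $|P(X,Y)|\ge2\kappa$ at some $(X,Y)\in[\frac14,\frac34]\times[\frac12,1]$.

It follows that $|P(X',Y)|\ge\kappa$ whenever $|X'-X|\le\kappa^2$.

Put $\tau=320\delta/\kappa^2$ and $C_1=2C_0/\kappa$. Let $\mathcal M(\omega)$ be the maximum of $|W|$ on $[0,\omega]\times[-\tau,\tau]$. This function is continuous, and $\mathcal M(\omega)\le C_0\omega$.

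*Case 1: $\mathcal M(\tau)\le C_1\tau^s$.* Put $\omega=\tau$, $I=[\delta,3\delta]$, and $h_\pm=\pm\delta$. Both forces are visible.

*Case 2: $\mathcal M(\tau)>C_1\tau^s$.* Choose $\omega<\tau$ with $\mathcal M(\omega)=C_1\tau^s$. Then $\omega\ge\tau^s$. Take $(X,Y)$ for the polynomial $W(\omega\,\cdot,\tau\,\cdot)/(C_1\tau^s)$, and put

$$\bar x=\omega X,\qquad a=\kappa^2\omega,\qquad h_-=-\delta,\qquad h_+=\tau Y.$$

The force $h_-$ is visible. By (12), $D\le2C_1\tau^s$ on $[0,\omega]\times[-\tau,\tau]$, while $D(x,h_+)\ge\kappa C_1\tau^s/2$ on $I$. The left side of (9) is therefore at least

$$\kappa^2C_1^2\tau^{2s+1}/8=10(2C_1\tau^s)^2\delta,$$

so (9) holds.

In both cases $a\le\omega\le\tau$. The gradient bound for polynomials and (12) give

$$D=O(\delta^s),\qquad\partial_xD=O(\delta^s/\omega),\qquad\partial_gD=O(\delta^{s-1})$$

on $[0,\omega]\times[-\tau,\tau]$. These estimates imply (10) and (11). ∎

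The zigzag of steepest descent on quadratics is classical [20]. Its amplitude is only neutrally stable, so small disturbances could accumulate over a long run. A cubic term of relative size $\beta$ makes it attracting.

**Lemma 13.** *There is $\theta_1\in(0,1/4]$ such that, for $0<\beta\le\theta_1$ and $|u_0|\le\theta_1$, one can choose $r_0>0$ with the following property. Suppose that*

$$|u_k|\le\theta_1,\quad|w_k|\le\theta_1\beta\quad(0\le k\le k_1),\qquad|u_k-u_{k-1}|\le\theta_1\beta\quad(1\le k\le k_1).$$

*Then the recursion*

$$b_k=r_k-\frac{\beta r_k^2}2,\qquad t_k=\frac{1+u_k+b_k^2}{(1-\beta r_k)b_k^2+w_k},\qquad r_{k+1}=t_kb_k-r_k \tag{13}$$

*has positive denominators, $t_k\in[1,3]$, and $r_k,r_{k+1}\in[\frac12,2]$ for $k\le k_1$.*

*Proof.* In the variable $\lambda=\log r$, write (13) as $\lambda_{k+1}=\Gamma(\lambda_k,u_k,w_k,\beta)$. The map $\Gamma$ is analytic near the origin, where $r=1$ and $t=2$. Direct expansion gives

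$$\Gamma(\lambda,u,0,0)=\log(1+u)-\lambda,$$

$$\Gamma(\lambda,0,0,\beta)=-\lambda+\tfrac\beta2(3e^\lambda+e^{3\lambda})+O(\beta^2).$$

Thus $\partial_\lambda\Gamma(\lambda,u,0,\beta)=-1+\beta J(\lambda,u,\beta)$, with $J$ analytic and $J(0,0,0)=3$. On a fixed small cube about the origin, this derivative has modulus at most $1-2\beta$ when $\beta\ge0$.

The implicit function theorem gives a smooth fixed point $\lambda^*(u,\beta)$ of $\Gamma(\cdot,u,0,\beta)$, with $\lambda^*(0,0)=0$. Take $\lambda_0=\lambda^*(u_0,\beta)$ and put $e_k=|\lambda_k-\lambda^*(u_k,\beta)|$. For an absolute constant $C$, as long as the points stay in the cube,

$$|\lambda_{k+1}-\lambda^*(u_k,\beta)|\le(1-2\beta)e_k+C\theta_1\beta\qquad(k\le k_1),$$

$$e_{k+1}\le(1-2\beta)e_k+2C\theta_1\beta\qquad(k<k_1).$$

Induction gives $e_k\le C\theta_1$ and $\lambda_k,\lambda_{k+1}=O(\theta_1)$. For small $\theta_1$ the points remain in the cube, and the stated bounds follow by continuity. ∎

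**Lemma 14.** *If $D$ has traps of order $s>0$, then the lower bound of Theorem 9(i) holds for $D$. If the traps are regular, the Hessian can be taken to be $2$-Lipschitz.*

*Proof.* Throughout, $C$ denotes constants depending only on $K$. We fix a small $\theta>0$, depending on $K$ and $\eta$, and then take $\varepsilon$ small. All limits are as $\varepsilon\to0$ and are uniform in $n$.

*Step 1: scales.* Put

$$M=\Big\lfloor\frac{n-2}2\Big\rfloor,\qquad\delta=\frac{2\varepsilon}{\sqrt M},\qquad\sigma=\frac{2\varepsilon\delta^s}\theta.$$

Take a $\delta$-trap satisfying (10), and put $\ell=a\sigma/(24V)$ and $A=\min\{1,\ell\}$. Then

$$M\delta^{2s+2}=\theta^2\sigma^2,\qquad\frac{Ma\delta}\ell=24K\theta^2\sigma,\qquad\ell=\frac{a\sqrt M}{24K\theta\delta^s}. \tag{14}$$

By (10) and $\delta\le2\varepsilon$,

$$\sigma/\varepsilon\to0,\qquad\varepsilon/A\to0,\qquad\sqrt Ma/A\to0. \tag{15}$$

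If the traps are regular, then $a\ge\delta^s/K$, so $\ell\ge1$ for small $\theta$. In that case set $\beta=\sigma$. Otherwise set $\beta=\theta$.

*Step 2: the function.* Fix smooth functions $\psi_1,\psi_2:\mathbb R\to[0,1]$. The first is supported in $[-1,7]$ and equals $1$ on $[0,6]$. The second is supported in $[7,10]$ and equals $1$ on $[8,9]$. Define two *programs* as follows.

- If both forces are visible, the *raising* program is $h_-\psi_1$ and the *lowering* program is $h_+\psi_1$.
- Otherwise the programs are $h\psi_1$ and $h\psi_1+h'\psi_2$, with $h,h'$ as in (9). If $h<0$, the first is called raising and the second lowering. If $h>0$, the names are exchanged.

For a sequence $\pi_0,\pi_1,\dots$ of programs, to be chosen below, let

$$c_\nu(y)=\sum_{j\ge0,\ j\equiv\nu\ (\mathrm{mod}\ 2)}\pi_j(y/\ell-6j),\qquad\nu=0,1.$$

The terms of each sum have disjoint supports. For every $y\ge0$, at least one of $c_0(y)$ and $c_1(y)$ equals a visible force.

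Use two free variables $y,z$ and two groups of $M$ bounded variables. If $n$ is odd, add a bounded variable on which $f$ does not depend. Let $\xi_\nu=M^{-1/2}\sum(x_i-\bar x)$, summed over group $\nu$, and define

$$f=\Phi(\sigma y)+\varphi(z)+\sqrt M\sum_{\nu=0}^1c_\nu(y)\,A\,\Psi(\xi_\nu/A). \tag{16}$$

The three auxiliary functions are these.

- $\Psi$ is fixed, smooth, and compactly supported, with $\Psi(t)=t$ on $[-1,1]$.
- $\Phi\ge-3$ is fixed, smooth, and coercive, with bounded second and third derivatives, and $\Phi(t)=-t$ on $[-1,2]$.
- $\varphi(0)=\varphi'(0)=0$ and $\varphi''(z)=\max\{1-\beta|z|/\sigma,\ 1/2\}$.

Start with both groups at $\bar x$, with $y_0=0$, and with $z_0=\sigma r_0$. Here $r_0$ is given by Lemma 13 for the number $u_0$ defined in Step 3, which does not depend on $z_0$.

The linear parts of $\xi_0,\xi_1,y,z$ are orthonormal. Hence the derivative of order $i\le3$ of the last term of (16) has norm at most $C\varepsilon A^{1-i}$, whatever the programs. By (15), assumptions (A1)–(A2) hold with $(L,G,F)=(2,1,4)$. In the regular case $A=1$ and $\beta/\sigma=1$, so the Hessian is $2$-Lipschitz.

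We prove by induction that the following hold for every $k\le1/(4\sigma^2)$.

- (a) The variables of group $\nu$ have a common value $X_{\nu,k}\in I$, and $z_k=(-1)^k\sigma r_k$.
- (b) Iteration $k$ is successful, and its Cauchy parameter is the number $t_k\in[1,3]$ of (13).
- (c) $0.99\sigma t_k\le y_{k+1}-y_k\le1.01\sigma t_k$.

Assume (a) up to index $k$, and (b) and (c) before $k$. Then $0\le y_k\le4\sigma k\le1/\sigma$.

*Step 3: the minimizer on the ray.* By (15), $|\xi_\nu|\le\sqrt Ma<A$. So $\partial_if=c_\nu(y_k)$ on group $\nu$, and

$$\partial_yf=-\sigma(1+e_k),\qquad e_k=-\frac M\sigma\sum_\nu(X_{\nu,k}-\bar x)\,c_\nu'(y_k).$$

Let $d=-\mathbf D^2\nabla f$. Then

$$-\nabla f^Td=\sigma^2(1+u_k+b_k^2),\qquad d^T\nabla^2f\,d=\sigma^2\big((1-\beta r_k)b_k^2+w_k\big),$$

where $\sigma^2w_k$ is the contribution of the last term of (16), and

$$u_k=2e_k+e_k^2+\frac M{\sigma^2}\sum_\nu Q\big(X_{\nu,k},c_\nu(y_k)\big).$$

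Since $|c_\nu^{(i)}|\le C\delta\ell^{-i}$, relations (10) and (14) give

$$|e_k|+|u_k|\le C\theta^2,\qquad|w_k|\le C\Big(\frac{M\delta V}{\sigma\ell}+\frac{Ma\delta}{\ell^2}\Big)\le C\theta^2\frac\sigma\ell. \tag{17}$$

If $\beta=\theta$, these bounds already imply the hypotheses of Lemma 13 for small $\theta$.

In the regular case, each earlier step changed $X_\nu$ by at most $3V=a\sigma/(8\ell)$ and $y$ by at most $4\sigma$. It therefore changed $c_\nu$ by at most $C\delta\sigma/\ell$ and $c_\nu'$ by at most $C\delta\sigma/\ell^2$. From (11) and (14) we get

$$|e_k-e_{k-1}|+|u_k-u_{k-1}|\le C\theta^2\sigma/\ell\qquad(k\ge1).$$

Since $\sigma/\ell\le\beta$, Lemma 13 applies here too.

Thus the model is strictly convex along the ray, and its minimizer is $t_k\in[1,3]$. The step $t_kd$ satisfies (c) by (17), and it sends $z_k$ to $(-1)^{k+1}\sigma r_{k+1}$. Its length is at most $3(\sqrt{2M}\,V+1.01\sigma+2\sigma)\le10\sigma$.

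*Step 4: choosing the programs.* *Period $j$* consists of the iterates with $y/\ell-6j\in[-1,10]$. Group $\nu$ moves only in periods $j\equiv\nu\pmod 2$, and its variables remain equal.

By (15), each step advances $y$ by at most $\ell/100$. So (c) bounds the sum of the $t_i$ over the iterates for which $y_i/\ell$ lies in a given interval. This sum is

- at most $12\ell/\sigma$ for an interval of length $11$;
- at most $9\ell/\sigma$ for an interval of length $8$;
- at least $0.9\ell/\sigma$ for an interval of length $1$ that has been crossed completely.

By the first bound, a group travels at most $12V\ell/\sigma=a/2$ during a period, including the step now under consideration. The other two bounds and (9) show that, in a completed program $h\psi_1+h'\psi_2$, the displacement due to $h'$ is at least as large as that due to $h$. Consequently a completed raising program has net displacement in $[0,a/2]$, and a completed lowering program has net displacement in $[-a/2,0]$.

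Let $\pi_0$ be raising. For $j\ge1$, choose $\pi_j$ at the first iterate with $y/\ell\ge6j-2$. Make it raising if its group is then at most $\bar x$, and lowering otherwise. At that iterate the group's previous program has ended and $y/\ell<6j-1$. Hence no value or derivative used so far depends on $\pi_j$. Programs that are never reached may be chosen arbitrarily.

With this rule, each group begins each of its periods within $a/2$ of $\bar x$, and so stays in $I$. This proves (a) for the trial point. In particular, the trial point is feasible.

*Step 5: acceptance.* At each iterate so far, one group has a visible force, so

$$\chi_k\ge\sqrt M\delta=2\varepsilon. \tag{18}$$

All earlier iterations succeeded. By (5) and (15), $\Delta_k\ge\min\{\bar\Delta_0,2\iota_1\varepsilon\}>10\sigma$. Hence $t_kd$ is the unique Cauchy step, and $\mathrm{Pred}_k\ge\sigma^2/4$.

The Taylor error is zero for the first term of (16), at most $C\beta\sigma^2$ for the second, and at most $C(\varepsilon/A)\sigma^2$ for the third. Therefore

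$$\frac{f(x_k)-f(x_k+p_k)}{\mathrm{Pred}_k}\ge1-C(\beta+\varepsilon/A)\ge\eta.$$

This completes the induction. The iterates do not depend on the admissible choices of radii or reference values, so one function serves for all exact runs. Finally, (18) and $M\ge n/5$ give

$$N(\varepsilon)\ge\frac1{4\sigma^2}=\frac{\theta^2M^s}{16\cdot4^s\,\varepsilon^{2+2s}}\ge c\,n^s\varepsilon^{-2-2s}.\qquad∎$$

*Proof of Theorem 9.* If $D(0,g_0)>0$ for some $g_0\in(0,1]$, take the problem of Lemma 3 and add unused bounded variables. Then $N(\varepsilon)=\infty$ for $\varepsilon<1$. Otherwise part (i) follows from Lemmas 12 and 14. Part (ii) follows from Lemmas 5 and 10. ∎

## 4. Applications

### 4.1. The Classical Scalings

Here the worst case is taken over problems satisfying (A1)–(A2) with $(L,G,F)=(2,1,4)$ and over runs of Algorithm 7. The model constants are fixed and admit Taylor models.

**Corollary 15.** *Let $n\ge4$ and $\varepsilon\to0$.*

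*(i) For $1/2\le s\le1$, both $D=v^s$ and $D=D_{KK}^s$ have worst-case iteration count $\Theta(n^s\varepsilon^{-2-2s})$.*

*(ii) For every $C^\infty$ scaling function, the worst-case count exceeds every fixed power of $1/\varepsilon$ for small $\varepsilon$.*

*Proof.* We have $\min\{v,\gamma|g|\}\le D_{KK}\le v\le1$ and $v^{2s}\le v$. So both scalings in (i) are efficient of order $s$, and Lemma 10 gives the upper bounds.

The function $D_{KK}^s$ has smoothness $s$, so Theorem 9(i) applies to it. For $v^s$, take

$$I=[\delta,3\delta],\qquad h_+=\delta,\qquad h_-=-40(3\delta)^{2s}\delta.$$

The force $h_+$ is visible, and $D^2\ge1/4$ on $I$ when $g<0$. Hence (9) and (10) hold for small $\delta$, and Lemma 14 applies.

Part (ii) follows by applying Theorem 9(i) for every $s$. ∎

In particular, setting $\kappa_D=0$ repairs the scaling of [1] and makes it optimal in order among Lipschitz scalings. By Lemma 10, the discontinuous scaling $D_0$ needs only $O(\varepsilon^{-2})$ iterations.

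### 4.2. Convex Problems

Convexity halves the exponent.

**Theorem 16.** *Let $s\ge1$.*

*(i) For every scaling function of smoothness $s$ there is $c>0$ such that, for all small $\varepsilon$, some convex quadratic problem on $[0,1]\times\mathbb R$ has $N(\varepsilon)\ge c\,\varepsilon^{-1-s}$ for every exact run. The problem satisfies (A1)–(A2) with $(L,G,F)=(2,1,4)$, and its level set has diameter at most $3$.*

*(ii) Let $D=D_s$, or let $s=1$ and $D=D_{KK}$. Suppose that $f$ is convex and satisfies (A1)–(A2), with a level set of diameter at most $R$. Every run with $l=1$ and $g_k=\nabla f(x_k)$ has*

$$N(\varepsilon)\le C\varepsilon^{-1-s}\log^{n+1}(1/\varepsilon)\qquad(0<\varepsilon\le1/2),$$

*where $C$ depends on the problem only through $n,L,G,F,R$.*

*Proof.* (i) By Lemma 3 we may assume that $D(0,g)=0$ on $[0,1]$. Taylor's theorem then gives $a_0:=D(0,-2\varepsilon)=O(\varepsilon^s)$. Take

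$$f(x,z)=z^2/2-2\varepsilon x,\qquad(x_0,z_0)=(0,2\varepsilon a_0).$$

If $a_0=0$, the iterate never moves and $\chi=2\varepsilon$.

Otherwise let $\Lambda\ge1$ be a Lipschitz constant of $D$ on $[0,1]\times[-1,1]$. Put $a_k=D(x_k,-2\varepsilon)$ and $r_k=|z_k|/(2\varepsilon a_k)$. Minimization along the ray gives

$$t_k=1+r_k^{-2},\qquad x_{k+1}=x_k+2\varepsilon t_ka_k^2,\qquad z_{k+1}=-(2\varepsilon a_k)^2/z_k.$$

While $x_k\le a_0/(2\Lambda)$, we have $a_k\in[a_0/2,3a_0/2]$ and, for $k\ge1$, $r_k=a_{k-1}/(a_kr_{k-1})$. Since $r_0=1$ and $x_k$ increases,

$$|\log r_k|\le\sum_{j<k}|\log a_{j+1}-\log a_j|\le2\Lambda x_k/a_0\le1.$$

Hence $t_k\le9$ and $x_{k+1}-x_k\le41\varepsilon a_0^2$, and the step has length $O(\varepsilon a_0)=o(\varepsilon)$. Also $\chi_k\ge2\varepsilon$. By induction, these steps are feasible, lie inside the trust region, and succeed, because the model equals the change in $f$. Therefore

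$$N(\varepsilon)\ge\frac1{82\Lambda\varepsilon a_0}\ge c\,\varepsilon^{-1-s}.$$

(ii) Take $\sigma$ from (6). By (6) and (7), each success with $k<N(\varepsilon)$ lowers $f$ by at least $cS_k\sigma$. Moreover $\sigma\le S_k\le C$, since a free variable satisfies $|\partial_if|^2\le2LF$ on the level set.

Let $J=\lceil\log_2(1/\sigma)\rceil$. Split $[0,1]$ at the points $2^{-j}$ and $1-2^{-j}$ for $1\le j\le J$. Doing this for each bounded variable divides $\Omega$ into at most $(2J)^n$ cells. Two numbers $x,x'$ in the same piece satisfy $|x-x'|\le\min\{x,1-x\}+\sigma$. Both scalings satisfy $D\ge\frac12\min\{x,1-x\}$. So if $x_k$ and $x_{k'}$ lie in the same cell, convexity gives

$$f(x_k)-f(x_{k'})\le g_k^T(x_k-x_{k'})\le n(2S_k+G\sigma+RS_k)\le CS_k.$$

Fix a cell and a range $S_k\in[\tau,2\tau)$. Between the first and the last success of this type, $f$ falls by at most $C\tau$. Each such success lowers $f$ by at least $c\tau\sigma$, and $f$ never increases. Hence there are $O(1/\sigma)$ of them.

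There are $O(J)$ dyadic ranges, so there are $O(J^{n+1}/\sigma)$ successes in all. Estimate (8) bounds the failures. ∎

## 5. Conclusion

For coordinatewise scalings that leave free variables unscaled, smoothness of the scaling determines the best guarantee available from Cauchy decrease.

- (i) The best order at smoothness $s>0$ is $n^s\varepsilon^{-2-2s}$ for $n\ge4$. For $s\ge1$, exact Hessians and a uniform Hessian Lipschitz constant do not improve it.
- (ii) No Lipschitz replacement for the matrix in [1] restores the usual $\varepsilon^{-2}$ guarantee. Setting $\kappa_D=0$ gives the best possible order, $n\varepsilon^{-4}$.
- (iii) For convex problems in fixed dimension, with $s\ge1$, exact gradients, and monotone acceptance, the exponent is $1+s$. We have not determined the logarithmic factor or the convex exponent for $s<1$.
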